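# How Many Hyperplanes Does an Ensemble Metamodel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex metamodels for stochastic search are often built by averaging many estimators, each a maximum of at most $K$ hyperplanes. We ask which objectives such an average can reproduce when the number of members is unlimited. For strongly convex objectives of Hölder smoothness $\beta>2$ in $p\ge2$ decision variables, the best single member has error of order $K^{-2/p}$, whatever $\beta$ is. We show that averages have a sharp threshold at $\beta=(p+3)/2$. Above it, a fixed $K$ gives zero approximation error. Below it, the worst-case error decays polynomially in $K$, and we determine the exponent within a factor $p/(p-1)$. For two decision variables the exponent is exactly $\beta/\max\{12-5\beta,\,5-2\beta\}$. It follows that, below the threshold, no amount of bagging gives Kernelized Convex Adaptive Partitioning a polynomial worst-case convergence rate.

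**Key words.** bagging; convex regression; max-affine functions; metamodeling; Minkowski sums; approximation rates

**AMS subject classifications.** 41A29, 41A25, 52A27, 62G08, 90C15

## 1. Introduction

A metamodel replaces an unknown expected cost $F(x\mid s)$ by a function that a solver can minimize. Here $x\in\mathcal X\subset\mathbb R^p$ is a decision and $s$ is an observed state. For costs that are convex in $x$, Hannah, Powell and Dunson [11] introduced Kernelized Convex Adaptive Partitioning (K-CAP). Given $n$ observations and a query state, it fits a maximum of $O(\log n)$ hyperplanes. The minimizer of such a sparse model is unstable, so they average $M$ randomized fits:

$$
\bar F(x\mid s)=\frac1M\sum_{m=1}^M\ \max_{k\le K}\ \bigl\{a_k^{(m)}(s)+b_k^{(m)}(s)^Tx\bigr\}.\tag{1.1}
$$

Averaging is used there to reduce variance, but it also enlarges the model class. A quadratic is a limit of averages with $K=2$, although no single maximum of finitely many hyperplanes equals it. When $p=1$, every continuous convex function is such a limit. This raises a question about (1.1): to what extent can a large ensemble make up for small members?

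The difficulty is that all weights in (1.1) are positive. A crease of one member cannot be cancelled by another member. To lower the curvature in one place, an ensemble must interrupt or bend some creases, and convexity then forces new creases elsewhere. We determine how much smoothness is needed to pay for this.

This paper makes three contributions: 1) the smoothness threshold above which bounded members suffice, in every dimension; 2) upper and lower rates below that threshold, with the exact exponent when $p=2$; and 3) the resulting limits on bagged metamodels. Section 2 reviews earlier work, Section 3 states the results, Section 4 gives applications, and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Related Literature

The question connects convex regression with the study of Minkowski sums and shallow networks.

**2.1. Convex Regression and Ensembles.** A single maximum of $K$ hyperplanes approximates Lipschitz convex functions at the optimal rate $K^{-2/p}$. This goes back to Dudley [7] and Bronshtein and Ivanov [6]. It underlies the estimators of [4], and Park and Kim [16] give the corresponding sharp rate for gradients. Convex Adaptive Partitioning is developed in [10], and its ensemble versions in [9, 11]. These works address consistency and empirical stability, and do not determine the approximation power of the averaged class.

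**2.2. Positive and Signed Sums.** Sums of max-affine functions correspond to Minkowski sums of polytopes. Shephard [18] showed that Minkowski addition cannot help to approximate an indecomposable polytope arbitrarily well. Johansen [12] showed that extremal convex functions of two variables are dense. Bakaev, Brunck and Yehudayoff [2] and Bakaev and Yehudayoff [3] give quantitative obstructions for simplices. These results do not identify which smooth functions escape the obstruction.

Much more is known when signed weights are allowed [1, 15, 19]. Mao, Siegel and Xu [15] prove that the Sobolev space of order $(p+3)/2$ embeds in the space of signed mixtures of hinges $(\omega^Tx-b)_+$. Their mixing density is square integrable but need not be bounded below, so adding the bounded density of a quadratic does not make it positive. We show that positive weights attain the same threshold on the Hölder scale, once members may have a bounded number of pieces. To our knowledge, this threshold and the rates below it are new.

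Three of our tools have earlier sources. The decomposition of frequencies into sectors is standard; see [17]. Truncating large frame coefficients repeatedly is related to the algorithm of Lyubarskii and Vershynin [14] and to the pruning of wave packets by Guth, Maldague and Wang [8]. The random signs in Appendix B follow the usual discrepancy argument, as in [13].

## 3. Ensembles of Max-Affine Functions

The coefficients in (1.1) are fitted separately for each query state. We therefore fix $s$ and write $f=F(\cdot\mid s)$.

**3.1. The Model Class.** A *$K$-piece function* is a maximum of at most $K$ affine functions. For a compact convex set $Y$, let $\mathcal M_K(Y)$ be the uniform closure on $Y$ of the finite sums of $K$-piece functions. Positive multiples of $K$-piece functions have $K$ pieces, so this is the set of limits of (1.1) with $M$ unrestricted.

We use the following assumptions.

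- **A1.** $p\ge2$, and $\mathcal X\subset[-1,1]^p$ is compact and convex with nonempty interior.
- **A2.** $f$ extends to $\mathbb R^p$ with Hölder norm $\|f\|_{C^\beta}\le L$, where $\beta>2$.
- **A3.** $\nabla^2f\succeq I$ on $\mathcal X$.

The cube in A1 and the constant in A3 only fix units. Let $\mathcal F$ be the class defined by A2 and A3. So that the class is not degenerate, we take $L\ge\|f_0\|_{C^\beta}+1$ for some smooth $f_0$ equal to $|x|^2$ on $\mathcal X$. The quantity of interest is

$$
E_K=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal M_K(\mathcal X)}\ \sup_{x\in\mathcal X}|f(x)-g(x)|.
$$

A single member has error at least $cK^{-2/p}$ for every $f\in\mathcal F$. Indeed, by A3 a hyperplane stays within $\varepsilon$ of $f$ only on convex sets of diameter $O(\sqrt\varepsilon)$.

**3.2. Approximation Properties of Ensembles.** Assume A1 through A3. The terms $o(1)$ refer to $K\to\infty$.

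**Theorem 3.1.** *If $\beta>(p+3)/2$, there is a finite $K^*=K^*(p,\mathcal X,\beta,L)$ such that $E_K=0$ for all $K\ge K^*$.*

The next theorem shows that the threshold cannot be lowered. Its upper bound improves on $K^{-2/p}$ for every $\beta>2$.

**Theorem 3.2.** *Let $2<\beta<(p+3)/2$ and $\gamma=\beta/(p+3-2\beta)$. Then*

$$
K^{-\gamma-o(1)}\le E_K\le K^{-(1-1/p)\gamma+o(1)}.
$$

*Moreover, some $f\in\mathcal F$ belongs to no $\mathcal M_K(\mathcal X)$.*

In the plane the gap can be closed, and a second transition appears at $\beta=7/3$.

**Theorem 3.3.** *Let $p=2$ and $2<\beta<5/2$. Then $E_K=K^{-\gamma_2+o(1)}$, where*

$$
\gamma_2=\begin{cases}\dfrac{\beta}{12-5\beta},&2<\beta\le7/3,\\[2mm] \dfrac{\beta}{5-2\beta},&7/3\le\beta<5/2.\end{cases}
$$

**3.3. Constructing the Ensemble.** We outline the argument. A quadratic is an average of hinges whose creases are uniformly distributed hyperplanes. To add an oscillation of wavelength $h$ and curvature $A$, we add patches to these creases and cut holes in them. A hole cannot remove more weight than is present. We therefore spread large oscillations over wide cones of directions, and small ones over narrow cones.

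Each hole or patch forces additional transverse creases. Their total weight is about $A^2h^{-(p-1)}$, and after their directions are randomized a quadratic absorbs them. For $A=h^{\beta-2}$, this weight is bounded exactly when $\beta\ge(p+3)/2$.

In the plane we bend creases instead of cutting them. A member is then limited both by its number of corners and by the total angle through which its creases can turn. The second limit becomes active below $\beta=7/3$.

## 4. Applications

**4.1. Bagged and Smeared K-CAP.** Suppose each member of (1.1) has at most $K_n$ hyperplanes. For each $n$ there is an $f\in\mathcal F$ such that, when $F(\cdot\mid s)=f$,

$$
\sup_{x\in\mathcal X}|\bar F(x\mid s)-F(x\mid s)|\ge E_{K_n}/2.
$$

This holds for every dataset, bandwidth, randomization and ensemble size. With $K_n=O(\log n)$ and $2<\beta<(p+3)/2$, the worst-case error is therefore at least $(\log n)^{-\gamma-o(1)}$. A uniform rate $n^{-r}$ requires $K_n\ge n^{r/\gamma-o(1)}$. Above the threshold, the logarithmic cap causes no approximation error once $K_n\ge K^*$.

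Even below the threshold, ensembles can use much smaller members. For $p=2$ and $\beta=7/3$, accuracy $\varepsilon$ takes order $\varepsilon^{-1}$ hyperplanes in a single model, but $\varepsilon^{-1/7+o(1)}$ per member in an ensemble.

**4.2. Optimal Values Under Changing Prices.** In inventory problems, a vector $c$ of unit costs enters the objective linearly. Put $\theta_f(c)=\min_{x\in\mathcal X}\{f(x)+c^Tx\}$. For continuous convex $f$ we have $f(x)=\sup_c\{\theta_f(c)-c^Tx\}$. Hence, for two such functions,

$$
\sup_c|\theta_f(c)-\theta_g(c)|=\sup_{\mathcal X}|f-g|.
$$

Thus $E_K$ is also the worst-case error of the best ensemble in predicting the optimal value simultaneously for all prices.

**4.3. Comparing Sources of Information.** Blackwell [5] compared experiments through decision problems with $K$ actions, whose value functions have $K$ pieces. Suppose distributions $P,Q$ on $\mathcal X$ satisfy $\int g\,dP\le\int g\,dQ$ for all $K$-piece $g$. Then $\int f\,dP\le\int f\,dQ+2E_K$ for all $f\in\mathcal F$, and the Hahn–Banach theorem shows that $2E_K$ is optimal. Above the threshold, problems with $K^*$ actions thus suffice to establish the comparison for all of $\mathcal F$.

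## 5. Conclusions and Future Directions

Members of bounded size reproduce strongly convex objectives of smoothness greater than $(p+3)/2$, and in general fail to do so below it. Three questions remain open.

First, at $\beta=(p+3)/2$, Theorem 3.2 implies that $E_K$ decays faster than any power of $K$, but we do not know whether it vanishes. Second, for $p\ge3$ we have not found the exact exponent. Third, our upper bounds show that good ensembles exist. They do not show that bootstrap resampling finds them, and it would be useful to have a fitting method that does.

## Appendix A. Proof of Theorem 3.1

**A.1. Conventions.** Put $d=p-1$, $x=(t,z)\in\mathbb R^d\times\mathbb R$ and $q(x)=|x|^2/2$. Let $B_r$ be the centered ball of radius $r$, and $B_*=B_{4\sqrt p}$. Constants $C,c$, and those implicit in $\lesssim$, may depend on $p,\mathcal X,\beta,L$ and fixed auxiliary parameters. They never depend on $K$ or on the scales $h,\ell,\eta,T$.

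The *spectrum* of a function is the support of its Fourier transform. Let $h_j=2^{-j}$, and let $u=\sum_{j\ge0}P_ju$ be a smooth Littlewood–Paley decomposition. The spectrum of $P_0u$ lies in $B_2$, and that of $P_ju$ lies in $\{1/2\le h_j|\xi|\le2\}$ for $j\ge1$. Recall that $\|P_ju\|_\infty\lesssim h_j^\sigma\|u\|_{C^\sigma}$. Put

$$
W_\ell(x)=\ell^{-p}(1+|x/\ell|^2)^{-p}.
$$

We use three elementary facts.

1. $\mathcal M_K(Y)$ is a closed convex cone containing the affine functions. By the Hahn–Banach and Fubini theorems, it is closed under integration of bounded measurable families against finite positive measures.
2. For $K\ge2$ it contains all functions $|\omega\cdot x-b|$. Since $\int_{-C}^C|r-b|\,db=r^2+C^2$ for $|r|\le C$, it contains all convex quadratics. We may therefore always enlarge a nonnegative mixture of the functions $|\omega\cdot x-b|$, and replace one with bounded, compactly supported density by a multiple of $q$.
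3. A continuous piecewise affine function on a convex set is convex if its normal derivative has a nonnegative jump across each face of codimension one. It is then the maximum of its affine pieces.

**A.2. Decomposition by Amplitude.**

**Lemma A.1.** *Fix an integer $J\ge1$. Let $U$ be real, with $\|U\|_\infty\le A\le1$ and spectrum in $\{1/2\le h|\xi|\le2\}$. Put $a_k=A^{1+k/J}$, $\alpha_k=a_k^{1/d}$ and $\ell_k=h/\alpha_k$. There are finite sets $\Omega_k$ of unit vectors and real functions $U_{k,\tau}$ such that*

$$
U=\sum_{k=0}^J\sum_{\tau\in\Omega_k}U_{k,\tau},
$$

*the spectrum of $U_{k,\tau}$ lies in $\{|\xi|\le C/h,\ \operatorname{dist}(\xi,\mathbb R\tau)\le C/\ell_k\}$, and*

$$
\sum_\tau\|U_{k,\tau}\|_\infty\lesssim A^{-1/J},\qquad \sum_\tau|U_{k,\tau}|*W_{\ell_k}\lesssim A^2/a_k.\tag{A.1}
$$

*Proof.* By scaling, take $h=1$. Let $\Omega_k$ be a maximal $\alpha_k$-separated set of directions modulo sign, so that $|\Omega_k|\lesssim1/a_k$. Take the usual smooth, real, even sector multipliers $m_\tau$, supported within angle $2\alpha_k$ of $\pm\tau$ and in $2^{-k-2}\le|\xi|\le2^{k+2}$. Normalize them so that $\sum_\tau m_\tau^2=1$ near the annulus $2^{-k-1}\le|\xi|\le2^{k+1}$.

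Let $T_\tau$ be the operator with multiplier $m_\tau$. Its kernel is bounded by $C_N\alpha_k^d(1+|\tau\cdot x|+\alpha_k|x|)^{-N}$ for every $N$. Thus, with $W=W_{\ell_k}$,

$$
\|T_\tau V\|_\infty\lesssim\|V\|_\infty,\qquad |T_\tau V|*W\lesssim|V|*W.\tag{A.2}
$$

We also have

$$
\sum_\tau|T_\tau V|^2*W\lesssim|V|^2*W,\qquad \Bigl|\sum_\tau T_\tau V_\tau\Bigr|^2*W\lesssim\sum_\tau|V_\tau|^2*W.\tag{A.3}
$$

To see this, note that the vector $(m_\tau(\alpha_k\xi))_\tau$ has derivatives up to order $p$ bounded in Euclidean norm, since the supports have bounded overlap. Multiplication by this vector, as a column or as a row, is bounded on the Sobolev space $H^p$. By duality it is bounded on $H^{-p}$, which is the Fourier image of $L^2(W_1)$. Scaling and translation give (A.3).

Set $V_0=U$. At level $k<J$, write $T_\tau V_k=S_\tau+D_\tau$, where $S_\tau=(T_\tau V_k)\,1\{|T_\tau V_k|\le a_k\}$. At level $J$, put $S_\tau=0$ and $D_\tau=T_\tau V_J$. Define

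$$
U_{k,\tau}=T_\tau D_\tau,\qquad V_{k+1}=\sum_\tau T_\tau S_\tau.
$$

Since $V_k=\sum_\tau T_\tau^2V_k$, these pieces sum to $U$. They have the required spectra.

Each sector meets boundedly many sectors of the preceding level. Hence $\|T_\tau V_k\|_\infty\lesssim a_{k-1}=A^{-1/J}a_k$, and this bound also holds for $k=0$. The first part of (A.1) follows.

By (A.3) and the inequality $W_{\ell'}\lesssim W_\ell*W_{\ell'}$ for $\ell\le\ell'$, induction gives $\sum_\tau|T_\tau V_k|^2*W_{\ell_k}\lesssim A^2$. For $k<J$ we have $|D_\tau|\le|T_\tau V_k|^2/a_k$. For $k=J$ we use $|D_\tau|\le a_J+|T_\tau V_J|^2/a_J$ and $|\Omega_J|a_J\lesssim1=A^2/a_J$. In both cases (A.2) gives the second part of (A.1). $\square$

**A.3. One Sector.** Let $0<h\le\ell\le1$, and let $u$ be bounded and real with spectrum in the box $\{|\xi_t|\le1/\ell,\ |\xi_z|\le1/h\}$. Define its envelope

$$
\bar u=h^{-2}|u|*\bigl[\ell^{-d}h^{-1}(1+|t|/\ell+|z|/h)^{-4p}\bigr].
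$$

The envelope changes by a bounded factor under translations with $|t|\lesssim\ell$ and $|z|\lesssim h$. Its average over a ball of radius comparable to $\ell$ about $x$ is at most $Ch^{-2}(|u|*W_\ell)(x)$.

Let $\mu$ be the uniform probability measure on $[0,\ell]^d\times\{0\}$ or, when $p=2$, on the parallelogram spanned by $(\ell,h)$ and $(\ell,-h)$. In either case $\hat\mu$ has no zero on the doubled box. Dividing by $\hat\mu$ there, and then multiplying by a fixed spatial cutoff, gives a smooth function $v$ with

$$
u=v*\mu\ \text{ on }B_*,\qquad|\nabla^iv|\lesssim h^{2-i}\,1_{B_C}\bar u\quad(i\le2).\tag{A.4}
$$

Put

$$
R(x)=\sum_{i\le d}|x_i|+\sum_{i<j\le p}|x_i-x_j|.
$$

Each linear form appearing in $R$ depends nontrivially on $t$.

Call a triple $(\kappa,A,K)$, with $K\ge2$, *admissible* if the following two conditions hold.

(a) The function $\kappa:(0,1]\to(0,2]$ is nondecreasing, and for all $h,\ell,u$ as above,

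$$
u+C\|\bar u\|_\infty\,q+C\kappa(h/\ell)\,\ell^{-d}\,R*(1_{B_C}\bar u)\in\mathcal M_K(B_*).\tag{A.5}
$$

(b) The function $A:(0,1]\to(0,1]$ is nondecreasing, $A(1)=1$, the ratio $A(h)/h^{d/2}$ is nonincreasing, and $\kappa(A(h)^{1/d})\,A(h)^2\le2h^d$.

The constant in (A.5) will depend only on $p$. Note that (b) implies $A(h)\ge h^{d/2}$.

**Lemma A.2.** *There is $K_0=K_0(p)$ such that $(1,\,h^{d/2},\,K_0)$ is admissible.*

*Proof.* Only (A.5) needs proof. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. For a bounded function $\rho$ on $\mathbb R^d$ and a height $\zeta$, define

$$
w[\rho,\zeta](t,z)=\int_0^{(z-\zeta)_+}\rho(t-r\mathbf 1)\,dr.\tag{A.6}
$$

This is linear in $\rho$, and $w[1,\zeta]=(z-\zeta)_+$. Take $v$ from (A.4), for the first choice of $\mu$, and put $\varphi=\partial_z(\partial_z+\mathbf 1\cdot\nabla_t)v$. Integrating twice gives

$$
\int w[\varphi(\cdot,\zeta),\zeta]\,d\zeta=v.\tag{A.7}
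$$

*Step 1: boxes.* For a possibly unbounded box $P=\prod_i[c_i^-,c_i^+)$,

$$
w[1_P,\zeta]=\Bigl(\min\{z-\zeta,\ \min_i(t_i-c_i^-)\}-\max\{0,\ \max_i(t_i-c_i^+)\}\Bigr)_+.
$$

This function has bounded slopes and is convex across $z=\zeta$. Its other creases lie on hyperplanes of the forms

$$
t_i=c_i,\qquad t_i-c_i=z-\zeta,\qquad t_i-c_i=t_j-c_j\quad(i\ne j),\tag{A.8}
$$

where $c_i,c_j$ are finite endpoints of $P$.

*Step 2: holes.* Remove finitely many cubes, called holes, from a grid in $\mathbb R^d$. If there is no hole, keep the single box $\mathbb R^d$. Otherwise, for a point outside the holes, let $j$ be the first index such that no hole shares its first $j$ grid intervals. This partitions the complement into boxes

$$
I_1\times\dots\times I_{j-1}\times I\times\mathbb R^{d-j}.
$$

Here some hole begins with the intervals $I_1,\dots,I_{j-1}$, and $I$ is a maximal gap, possibly unbounded, left by the $j$th intervals of such holes.

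For each finite endpoint of $I$, attach to the box one such hole having that endpoint. Each box has at most two attached holes, and each hole is attached to at most $2d$ boxes. Every hyperplane (A.8) passes through a point $(c,\zeta)$ with $c$ a vertex of an attached hole. Therefore

$$
w[1_P,\zeta]+C\sum_cR(\cdot-(c,\zeta))
$$

is convex, where the sum runs over the vertices of the attached holes. Its creases lie on boundedly many hyperplanes, so it has at most $K_0(p)$ pieces. The same holds when $P$ is a grid cube attached to itself.

*Step 3: step functions.* Let $\rho=\sum_Q\rho_Q1_Q$ be a finite sum over grid cubes, with $|\rho|\le a$. Then

$$
a+\rho=\sum_Q\rho_Q^+1_Q+\int_0^a1\{\rho^-\le r\}\,dr.
$$

A cube $Q$ is a hole of the set $\{\rho^-\le r\}$ for a range of $r$ of length $\rho_Q^-$. Step 2 now gives

$$
w[a+\rho,\zeta]+C\sum_Q|\rho_Q|\sum_{c\text{ vertex of }Q}R(\cdot-(c,\zeta))\in\mathcal M_{K_0}(B_*).\tag{A.9}
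$$

*Step 4: averaging.* Use a uniformly shifted grid of side $\ell$. Let $a=\|\varphi\|_\infty$, and let $\rho_Q$ be the value of $\varphi(\cdot,\zeta)$ at the lower corner of $Q$. The mean of $\rho$ is $(\varphi*\mu)(\cdot,\zeta)$. Average (A.9) over the shift and integrate over $|\zeta|\le C$.

By (A.7), the first term becomes $u+a(z+C)^2/2$ on $B_*$. The second becomes $R*\nu$, with $0\le\nu\lesssim\ell^{-d}1_{B_C}\bar u$ by (A.4). Enlarging the quadratic and $\nu$ gives (A.5). $\square$

**A.4. Perturbations of a Quadratic.**

**Proposition A.3.** *For each $\delta>0$ there is $c>0$ with the following property. If $(\kappa,A,K)$ is admissible and $u$ is bounded and continuous with $\|P_ju\|_\infty\le c\,h_j^{2+\delta}A(h_j)$ for all $j\ge0$, then $q+u\in\mathcal M_K([-2,2]^p)$.*

*Proof.* First let $u$ have spectrum in $\{1/2\le h|\xi|\le2\}$ and satisfy $\|u\|_\infty\le h^2A$, where $A=A(h)$. Apply Lemma A.1 to $U=h^{-2}u$ with $J\ge d/\delta$. Fix a level $k$ and put $\ell=\ell_k$. Then $\ell\le1$ and $h/\ell\le A^{1/d}$.

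For $\tau\in\Omega_k$, take orthonormal coordinates $(t^\circ,z)$ with $z=\tau\cdot x$. Introduce random coordinates

$$
t=\Theta(t^\circ-z\sigma),
$$

where $\Theta$ is uniform in the orthogonal group of $\mathbb R^d$, and $\sigma$ is independent and uniform in the unit ball of $\mathbb R^d$. This change of variables preserves volume, has bounded distortion, and maps $[-2,2]^p$ into $B_*$. In the coordinates $(t,z)$, (A.5) applies to $h^2U_{k,\tau}$ with scales $\ell/C$ and $h/C$. Let $\bar u_\tau$ be the corresponding envelope.

Each linear form in $R$ becomes a bounded multiple of $\omega\cdot x$ for a random unit vector $\omega$. Up to normalization, $\omega=(e,\ c_0-e\cdot\sigma)$, where $e$ is uniform on $S^{d-1}$ and $|c_0|\le1$. Consequently $\omega$ has a bounded density on $S^{p-1}$, and its component orthogonal to $\tau$ has length at least $c$.

The corresponding term of $R*(1_{B_C}\bar u_\tau)$ is a mixture over $b$ of the functions $|\omega\cdot x-b|$. Its density is at most a constant times the integral of $1_{B_C}\bar u_\tau$ over $\{\omega\cdot y=b\}$. Translations orthogonal to $\tau$ of length at most $\ell$ change $\bar u_\tau$ by a bounded factor, and they sweep this hyperplane through a slab of width comparable to $\ell$. Averaging further over balls of radius $\ell$, we bound the density by a constant times

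$$
\Xi_\tau(\omega,b)=\ell^{-1}\int_{|\omega\cdot y-b|\le2\ell,\ |y|\le C}(|U_{k,\tau}|*W_\ell)(y)\,dy.
$$

This bound depends on $(\Theta,\sigma)$ only through $\omega$. Taking expectations gives

$$
h^2U_{k,\tau}+C\|U_{k,\tau}\|_\infty q+C\kappa(A^{1/d})\ell^{-d}\iint|\omega\cdot x-b|\,\Xi_\tau\,db\,d\omega\in\mathcal M_K([-2,2]^p).
$$

The slab has volume $O(\ell)$. So (A.1) gives $\sum_\tau\Xi_\tau\lesssim A^2/a_k$, and this sum vanishes for $|b|>C$. Furthermore,

$$
\kappa(A^{1/d})\,\ell^{-d}A^2/a_k=\kappa(A^{1/d})A^2h^{-d}\le2.
$$

Sum over $\tau$ and $k$, and use $A^{-1/J}\le h^{-\delta/2}$. We obtain $u+Ch^{-\delta/2}q\in\mathcal M_K([-2,2]^p)$.

For the function in the statement, homogeneity now gives $P_ju+Cc\,h_j^{\delta/2}q\in\mathcal M_K([-2,2]^p)$ for $j\ge1$. For $j=0$ this follows directly from (A.5) with $h=\ell=1/2$, since the densities in $b$ are then bounded by $Cc$. Sum over $j$ and take $c$ small. $\square$

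**A.5. General Objectives.**

**Lemma A.4.** *Given $\beta'>(p+3)/2$ and $\Lambda,\varrho>0$, there is $N$ such that $f-q/4\in\mathcal M_N(\mathcal X)$ whenever $\|f\|_{C^{\beta'}}\le\Lambda$ and $\nabla^2f\succeq I/2$ on $\mathcal X+B_\varrho$.*

*Proof.* The function $f_1=f-q/2$ is convex on $\mathcal X+B_\varrho$. The maximum $g$ of its tangent planes at a suitable net of $N$ points approximates it there within $O(N^{-2/p})$. Let $\phi_r$ be a smooth probability density supported in $B_r$, with $r<\varrho/4$. Then $g*\phi_r\in\mathcal M_N(\mathcal X)$.

Let $\chi$ be a smooth cutoff equal to one on $\mathcal X$ and supported in $\mathcal X+B_{\varrho/2}$. Put

$$
u=\chi\,(f_1-f_1*\phi_r)+\chi\,\bigl((f_1-g)*\phi_r\bigr).
$$

Fix a noninteger $\sigma\in((p+3)/2,\beta')$. Choosing first $r$ small and then $N\ge K_0$ large makes $\|u\|_{C^\sigma}$ as small as we wish, uniformly in $f$. Since $2+d/2=(p+3)/2$, Lemma A.2 and Proposition A.3 give $q+4u\in\mathcal M_{K_0}(\mathcal X)$. Finally, $f-q/4=g*\phi_r+(q+4u)/4$ on $\mathcal X$. $\square$

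By A2 and A3, there is $\varrho>0$ such that $\nabla^2f\succeq\frac34I$ on $\mathcal X+B_\varrho$ for all $f\in\mathcal F$. Lemma A.4 with $\beta'=\beta$ proves Theorem 3.1. $\square$

## Appendix B. Proof of Theorem 3.2

**B.1. Normalizing the Members.**

**Lemma B.1.** *Let $Y'$ be a closed cube in the interior of a compact convex set $Y$. Let $F$ be a finite sum of $K$-piece functions with $|F|\le\Lambda$ on $Y$. Then, on $Y'$, $F$ is a convex combination of $K$-piece functions whose slopes have norm at most $C(Y,Y')\Lambda$.*

*Proof.* Subtract from each summand a supporting affine function at the center of $Y'$. The remainders $g_i$ are nonnegative. The sum $l$ of the subtracted functions supports $F$ at an interior point, so its coefficients are $O(\Lambda)$. Hence the numbers $m_i=\int_Yg_i$ have sum $m\lesssim\Lambda$.

A nonnegative convex function has Lipschitz constant on $Y'$ at most a constant times its integral over $Y$. Give the function $l+(m/m_i)g_i$ the weight $m_i/m$, omitting terms with $m_i=0$. Then discard the pieces that are not active on an open subset of $Y'$. If $m=0$, take $l$ alone. $\square$

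**B.2. Joining Local Ensembles.**

**Lemma B.2.** *For each $\delta>0$ there are $c,\eta_0>0$ with the following property. Let $(\kappa,A,K)$ be admissible, $\eta\le\eta_0$ and $T\ge1$. If $u$ has spectrum in $\{1/2\le\eta|\xi|\le2\}$ and $\|u\|_\infty\le c\,\eta^{2+\delta}A(\eta)$, then $q+u\in\mathcal M_{CKT^p}([-T,T]^p)$.*

*Proof.* It suffices to prove this with $Cq$ in place of $q$, and then decrease $c$. Splitting $u$ into $p$ parts by smooth multipliers and permuting coordinates, we may assume that $|\xi_z|\gtrsim1/\eta$ on its spectrum.

Put $r(x)=(1-\|x\|_\infty)_+$. Define a folding map $\pi(t,z)=(t',r)$, where $t_i'$ is $t_i$ truncated to $[-r,r]$. This map is Lipschitz and vanishes outside $[-1,1]^p$. It is affine on each cell of the arrangement

$$
\{n\cdot x\in\mathbb Z\},\qquad n\in\mathcal N=\{e_i\pm e_j:1\le i,j\le p\}\setminus\{0\}.
$$

Let $G(x)=\sum_{n\in\mathcal N}\psi(n\cdot x)$, where $\psi$ is the piecewise linear interpolant of the square function at the integers. Then $G$ is affine on each cell, and its normal derivative jumps by at least one across each wall.

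Let $\chi$ be a smooth probability density supported in $\{\|x-e_p/2\|_\infty<1/8\}$, and let $\chi_1$ be its marginal in $z$. Define

$$
Sv(t,z)=\int\chi_1(\zeta)\,v(t,z+2\zeta-2)\,d\zeta.
$$

This is convolution in $z$ with a fixed Schwartz function. For small $\eta$, its norm on bounded functions with spectrum in $\{|\xi_z|\gtrsim1/\eta\}$ is at most $1/2$. A Neumann series gives $v$ with $v+Sv=u$, with $\|v\|_\infty\le2\|u\|_\infty$, and with spectrum in the same set.

For $y\in\mathbb R^p$ put $u_y(x)=\chi(x)v(x+y-e_p)$. By the choice of the support of $\chi$,

$$
u_y(\pi(t,z))=u_y(t,1+z)+u_y(t,1-z).
$$

Integrating these two terms over $y$ gives

$$
\int u_y(\pi(x-y))\,dy=v(x)+Sv(x)=u(x).\tag{B.1}
$$

Bernstein's inequality gives $\|P_ju_y\|_\infty\le C_N\|u\|_\infty\min\{1,(h_j/\eta)^N\}$ for every $N$. By the monotonicity conditions in (b), Proposition A.3 applies to $u_y$. By Lemma B.1, $q+u_y$ is then a uniform limit on $[-1,1]^p$ of expectations of random $K$-piece functions $g_y$ with slopes at most $C$.

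Fix $y_0$, choose the $g_y$ independently for $y\in y_0+2\mathbb Z^p$, and form

$$
C'G(x-y_0)+\sum_y\bigl[g_y(\pi(x-y))-g_y(0)\bigr].
$$

On each cell of the shifted arrangement, at most one term of the sum is nonzero, and that term is convex with at most $K$ pieces. Across the walls the sum has bounded jumps in its derivative, which $C'G$ dominates for large $C'$. The function is therefore convex, with $O(KT^p)$ pieces on $[-T,T]^p$.

Take expectations, pass to the limit, and average over $y_0\in[0,2]^p$. The term $G$ gives a convex quadratic with bounded Hessian. The terms $q\circ\pi$ give a constant. By (B.1), the remaining terms give $2^{-p}u$. $\square$

**Lemma B.3.** *Let $0<b<\beta-2$ and $e>0$. Suppose that for each small $h$ there are an admissible triple $(\kappa,A,K_h)$ and a scale $\eta\ge h$, with $\eta\to0$ as $h\to0$, such that*

$$
A(\eta)\ge h^b,\qquad K_h\,(\eta/h)^p\lesssim h^{-e}.
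$$

*Then $E_K\lesssim K^{-\beta/e}$.*

*Proof.* Put $\delta=(\beta-2-b)/3$. For $f\in\mathcal F$ and $h=h_j$, let $T=\eta/h$ and $u(x)=h^{-\delta}T^2(P_jf)(x/T)$. Then

$$
\|u\|_\infty\lesssim\eta^2h^{b+2\delta}\le h^\delta\,\eta^{2+\delta}A(\eta).
$$

Lemma B.2 applies for all $j$ above a constant $j_0$. Scaling back gives

$$
P_jf+h_j^\delta q\in\mathcal M_{Ch_j^{-e}}(\mathcal X).
$$

Increase $j_0$ so that $\sum_{j>j_0}h_j^\delta\le1/4$ and so that $\tilde f=\sum_{j\le j_0}P_jf$ has Hessian at least $I/2$ on $\mathcal X+B_\varrho$. This is possible uniformly in $f$ because $\beta>2$. The functions $\tilde f$ are uniformly bounded in every Hölder norm. By Lemma A.4, $\tilde f-q/4\in\mathcal M_N(\mathcal X)$ for a constant $N$.

Adding these elements, we find that $\sum_{j\le i}P_jf\in\mathcal M_{Ch_i^{-e}}(\mathcal X)$ for $i\ge j_0$. This partial sum is within $O(h_i^\beta)$ of $f$. $\square$

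*Upper bound in Theorem 3.2.* Use the triple of Lemma A.2 and $\eta=h^{2b/d}$. Then $e=p(1-2b/d)$. As $b\uparrow\beta-2$, the exponent $\beta/e$ tends to $(1-1/p)\gamma$.

**B.3. The Lower Bound.** Fix a closed cube $Y$ in the interior of $\mathcal X$, and write $\lambda=\log(1/h)$.

**Lemma B.4.** *Let $\Phi$ be smooth and supported in $Y$, with $\|\nabla^i\Phi\|_\infty\lesssim\lambda h^{-i}$ for $i\le\beta+1$ and $\int|\nabla\Phi|^2\gtrsim h^{-2}$. Suppose that, for some $0\le\theta\lesssim h^{\beta-2}\lambda^{-2}$,*

$$
\int\Phi\le\theta\qquad\text{and}\qquad\int g\,\Delta\Phi\ge-\theta
$$

*for all $K$-piece $g$ with slopes of norm at most one. If $h$ is small, then $E_K\gtrsim h^\beta\lambda^{-2}$.*

*Proof.* For a small constant $c$, the function $f=f_0+ch^\beta\lambda^{-1}\Phi$ belongs to $\mathcal F$. Integration by parts gives

$$
\int f\Delta\Phi\le2p\theta-c'h^{\beta-2}\lambda^{-1}.
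$$

If a finite ensemble $F$ is within distance one of $f$, Lemma B.1 gives $\int F\Delta\Phi\ge-C\theta$. Thus $\int(F-f)\Delta\Phi\gtrsim h^{\beta-2}\lambda^{-1}$. Divide by $\|\Delta\Phi\|_1\lesssim\lambda h^{-2}$. $\square$

Place order $h^{-p}$ disjoint cubes $Q$ of side $h$ in $Y$. On each, put a copy $\psi_Q(x)=\psi((x-x_Q)/h)$ of a fixed nonzero smooth bump with integral zero. Let $\Phi=\sum_Q\epsilon_Q\psi_Q$, with independent random signs $\epsilon_Q$. The derivative conditions of Lemma B.4 hold, and $\int\Phi=0$.

If $g$ is convex and $1$-Lipschitz, then $\Delta g$ is a positive measure. By the divergence theorem, it gives mass $O(h^d)$ to each $Q$ and mass $O(1)$ to $Y$. Therefore

$$
\sum_Q\Bigl(\int\psi_Q\,d\Delta g\Bigr)^2\lesssim h^d.
$$

Modulo constants, the $K$-piece functions with slopes at most one have a uniform $h^{p+2}$-net on $Y$ of cardinality $\exp(O(K\lambda))$, obtained by discretizing their coefficients. Hoeffding's inequality and a union bound give a choice of signs for which

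$$
\Bigl|\int g\,\Delta\Phi\Bigr|\lesssim(Kh^d\lambda)^{1/2}\tag{B.2}
$$

for all such $g$. Lemma B.4 applies whenever $K\le h^{2\beta-p-3}\lambda^{-5}$. This proves $E_K\ge K^{-\gamma-o(1)}$.

For the last assertion of the theorem, fix $K$, $f\in C^\beta$ and $a>0$. Suppose both functions $f\pm ah^\beta\Phi$ belong to $\mathcal M_K(\mathcal X)$. Apply Lemma B.1 and (B.2) to each and subtract. This gives $ah^{\beta-2}\le C_f(Kh^d\lambda)^{1/2}$, which is false for small $h$.

Since $\|h^\beta\Phi\|_{C^\beta}\lesssim1$, the closed set $\{f\in C^\beta:f|_{\mathcal X}\in\mathcal M_K(\mathcal X)\}$ has empty interior. The class $\mathcal F$ contains a ball about $f_0$, so Baire's theorem completes the proof. $\square$

## Appendix C. Proof of Theorem 3.3

Here $p=2$, $d=1$ and $R(t,z)=|t|+|t-z|$.

**C.1. The Upper Bound.**

**Lemma C.1.** *For every integer $m\ge1$, the following triple is admissible, with constants independent of $m$:*

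$$
\kappa(\alpha)=\alpha+1/m,\qquad A(h)=\min\{h^{1/3},(mh)^{1/2}\},\qquad K=Cm.
$$

*Proof.* The monotonicity conditions in (b) are immediate, and $\kappa(A)A^2=A^3+A^2/m\le2h$. We prove (A.5), with $\alpha=h/\ell$.

*Step 1: one bent crease.* Let $\Gamma:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slopes $\pm\alpha$ and finitely many corners. We claim that

$$
(z-\Gamma(t))_++C(\alpha+1/m)\sum_{c\text{ corner}}R(\cdot-c)\in\mathcal M_{Cm}(B_*).\tag{C.1}
$$

Number the corners from left to right, and mark those in one residue class modulo $m$. Let the marked corners be $(t_i,z_i)$, $1\le i\le k$, and put $t_0=-\infty$ and $t_{k+1}=\infty$. Let $\Gamma_i$ agree with $\Gamma$ between $t_i$ and $t_{i+1}$, and be continued horizontally outside. Then

$$
(z-\Gamma)_+=\sum_{i=0}^k(z-\Gamma_i)_+-\sum_{i=1}^k(z-z_i)_+=\sum_{i=0}^kg_i,
$$

where, in the notation (A.6),

$$
g_i=(z-\Gamma_i)_+-w[1_{(-\infty,t_i)},z_i]-w[1_{[t_{i+1},\infty)},z_{i+1}].
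$$

Terms belonging to $t_0$ and $t_{k+1}$ are omitted.

The horizontal creases of $g_i$ cancel, and its crease along $\Gamma$ is convex. Its remaining creases lie on vertical lines through unmarked corners, with jumps at most $2\alpha$, and on vertical and diagonal lines through its marked ends, with bounded jumps.

Add $\alpha|t-t_c|$ for each unmarked corner $c$ of this part of $\Gamma$, and $CR(\cdot-c)$ for each marked end $c$. The result is convex. It has $O(m)$ pieces, since each of $O(m)$ vertical strips is cut by boundedly many lines. Now sum over $i$ and average over the residue class. Each corner is marked with probability $1/m$, which proves (C.1).

*Step 2: a flow.* Let $\Lambda$ be the lattice, and $\Pi$ the parallelogram, generated by $(\ell,h)$ and $(\ell,-h)$. Take $v$ from (A.4) with $\mu$ uniform on $\Pi$. Put $\varphi=\partial_zv$, so that $|\varphi|\lesssim h1_{B_C}\bar u$. For $y\in\Pi$, define

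$$
H_y=\sum_{c\in y+\Lambda}\varphi(c)1_{c+\Pi}.
$$

The mean of $H_y$ over $y$ is $\varphi*\mu$.

Direct the lattice edges from left to right, and identify a unit flow along an edge with the measure $dt$ on it. The distribution $\partial_z1_{c+\Pi}$ is a unit flow along the two lower edges minus a unit flow along the two upper edges. Hence $\partial_zH_y$ is a signed flow that is conserved at every vertex. It is bounded by $a=2\|\varphi\|_\infty$.

Add flow $a$ along each lattice line $z=\pm\alpha t+b$ with $|b|\le C$. For large $C$ the total flow is nonnegative.

At each vertex, route as much flow as possible straight ahead, splitting incoming paths proportionally. The amount that turns is the absolute difference between the incoming and outgoing flows of slope $+\alpha$. It is at most the sum of $|\varphi|$ over the four adjacent parallelograms, and so at most $Ch(1_{B_C}\bar u)(c)$ at the vertex $c$.

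This decomposes the flow into finitely many paths $\Gamma$ with weights $m_\Gamma\ge0$. Integrating twice in $z$ gives

$$
\sum_\Gamma m_\Gamma(z-\Gamma(t))_+=\int_{-\infty}^zH_y(t,\zeta)\,d\zeta+a\sum_{\text{lines}}(z\mp\alpha t-b)_+.
$$

*Step 3: averaging.* Apply (C.1) to each path and average over $y$. On $B_*$, the integral becomes $u$. The lines in each family have spacing $2h$ in $b$, so they give a convex quadratic with Hessian $O(a/h)=O(\|\bar u\|_\infty)$.

There is one vertex per area $2\ell h$. The corner terms therefore give $R*\nu$, with $0\le\nu\lesssim(\alpha+1/m)\ell^{-1}1_{B_C}\bar u$. This proves (A.5). $\square$

Apply Lemma B.3 with these triples.

- If $b\le1/3$, take $\eta=h^{3b}$ and $m=\lceil h^{-b}\rceil$. Then $A(\eta)\ge h^b$ and $e=2-5b$.
- If $1/3<b<1/2$, take $\eta=h$ and $m=\lceil h^{2b-1}\rceil$. Then $A(\eta)\ge h^b$ and $e=1-2b$.

Letting $b\uparrow\beta-2$ gives $E_K\le K^{-\gamma_2+o(1)}$.

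**C.2. The Lower Bound.** For $\beta\ge7/3$ the lower bound is contained in Theorem 3.2. Let $2<\beta<7/3$. For small $h$ put

$$
N=\lceil h^{2-\beta}\lambda^3\rceil,\qquad\text{so that}\quad N^2h\le1.
$$

We verify the hypotheses of Lemma B.4 for a sum of $N$ families of thin stripes.

*Step 1: the test function.* Let $\psi\ge0$ be smooth, supported in $(0,1)$, with integral one. The function $S(r)=\sum_{i\in\mathbb Z}\psi(r/h-iN)$ has period $Nh$ and mean $1/N$. Thus $S-1/N$ has a periodic primitive $Z$ with $|Z|\le h$.

For $1\le k\le N$, let $\nu_k$ be the unit vector at angle $\pi k/N$. Let the shifts $r_k$ be independent and uniform on $[0,Nh]$. Write $S_k(x)=S(\nu_k\cdot x-r_k)$ and $Z_k(x)=Z(\nu_k\cdot x-r_k)$. With a fixed nonzero smooth $\chi\ge0$ supported in $Y$, put

$$
\Phi=\chi\sum_k(S_k-1/N).
$$

A square of side $h$ meets the support of each $S_k$ with probability at most $3/N$, independently over $k$. By a union bound, outside an event of probability $O(h^{10})$, no point of $Y$ lies in more than $C\lambda$ of these supports. In that case $\|\nabla^i\Phi\|_\infty\lesssim\lambda h^{-i}$.

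The summands of $\nabla\Phi$ are independent and centered, and $(S-1/N)S'$ has mean zero. Hence

$$
\mathbb E\int|\nabla\Phi|^2\ge h^{-2}\int\chi^2\int(\psi')^2.
$$

The integral $\int|\nabla\Phi|^2$ is always $O(N^2h^{-2})$. We can therefore fix shifts for which both derivative conditions of Lemma B.4 hold. Integration by parts also gives $|\int\Phi|\lesssim Nh\le1/N$.

*Step 2: integrals along edges.* Let $\sigma(r)=r/\max\{r^2,N^{-2}\}$. For unit vectors $e$, define

$$
V(x,e)=\chi(x)\sum_kZ_k(x)\,\sigma(e\cdot\nu_k).
$$

This function is odd in $e$. We have $|\sigma(r)|\le\min\{N,|r|^{-1}\}$ and $|\sigma'(r)|\le\min\{N^2,r^{-2}\}$. Summing over the equally spaced directions gives

$$
|V|\lesssim hN\lambda,\qquad\operatorname{Lip}_eV\lesssim hN^2.\tag{C.2}
$$

The number $w_k=1-(e\cdot\nu_k)\sigma(e\cdot\nu_k)$ lies in $[0,1]$, and it vanishes for all but boundedly many $k$. Since $S_k\ge0$,

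$$
\Phi-e\cdot\nabla_xV=\chi\sum_kw_k(S_k-1/N)+O(hN\lambda)\ge-C\lambda/N.\tag{C.3}
$$

Let $g$ have $K$ pieces with slopes of norm at most one. The measure $\Delta g$ is length measure on its edges, weighted by the jumps of its gradient, and it has bounded mass in $Y$.

At a vertex $x$ of $g$, the subdifferential $P_x=\partial g(x)$ is a polygon. A side of $P_x$ with outer normal $e$ and length $l_e$ corresponds to an edge that leaves $x$ in direction $e$ with jump $l_e$. Integrate (C.3) along all edges. Since $V$ is odd in $e$ and compactly supported in $x$, we get

$$
\int g\,\Delta\Phi\ge-\frac{C\lambda}N-\sum_{x\text{ vertex}}D_x,\qquad D_x=\sum_el_eV(x,e).\tag{C.4}
$$

*Step 3: the vertex terms.* Let $D$ be the diameter of $P_x$. Let $e_0$ be a unit vector perpendicular to a diameter, and $w$ the width of $P_x$ in direction $e_0$. Then $Dw\le2|P_x|$, where $|P_x|$ is the area. The perimeter is $O(D)$, so (C.2) gives $|D_x|\lesssim hN\lambda D$.

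For a second bound, use $\sum_el_ee=0$ to replace $V(x,e)$ in $D_x$ by

$$
V(x,e)-V(x,e_0)\,e\cdot e_0.
$$

This vanishes at $e=\pm e_0$, so by (C.2) it is $O(hN^2|e\cdot e_0^\perp|)$. Since $\sum_el_e|e\cdot e_0^\perp|=2w$, we obtain $|D_x|\lesssim hN^2w$. The geometric mean of the two bounds is

$$
|D_x|\lesssim hN^{3/2}(\lambda|P_x|)^{1/2}.
$$

The polygons $P_x$ have disjoint interiors and lie in the unit disk. Their corners are among the $K$ slopes of $g$. Each polygon has angle sum at least $\pi$, and the angles at each slope total at most $2\pi$, so there are at most $2K$ polygons. The Cauchy–Schwarz inequality and (C.4) now give

$$
\int g\,\Delta\Phi\ge-C\lambda\bigl(N^{-1}+hN^{3/2}K^{1/2}\bigr).
$$

If $K\le h^{-2}N^{-5}$, the right side is at least $-C\lambda/N\ge-Ch^{\beta-2}\lambda^{-2}$. Lemma B.4 gives $E_K\gtrsim h^\beta\lambda^{-2}$ whenever $K\le c\,h^{5\beta-12}\lambda^{-15}$. Hence $E_K\ge K^{-\beta/(12-5\beta)-o(1)}$. $\square$
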